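\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\dd}{\mathrm d}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ux}{\underline x}
\newcommand{\ut}{\underline t}
\newcommand{\deq}{\stackrel{\mathrm d}{=}}
\title{Palm distributions of superposed point processes\\ at infinitely many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Palm distribution of a superposition of independent point processes at finitely many points is a mixture over the allocations of those points to the components, with weights of product form. We extend this representation to infinitely many conditioning points and determine the mixing law for the main classes of stationary models. For superpositions of Gibbs, shot noise Cox and Poisson processes, it is the only stationary law that obeys the product formula locally. This holds at every strength of interaction, provided that at most one component has a phase transition. For a determinantal process corrupted by Poisson noise we obtain the whole conditional law in closed form, including for the sine and Ginibre processes. As an application, we describe the Palm distributions of infinite order of stationary shot noise Cox processes.
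\end{abstract}

\section{Introduction}

A recorded point pattern often mixes points from several sources, and some of the points may go unrecorded. One then wants to know which source produced each recorded point, and where the missing points are. When finitely many points are given, Palm theory answers both questions. Beraha, Camerlenghi and Ghilotti (2026, Theorems 1 and 2), building on Beraha and Camerlenghi (2024), proved that a sum $\Phi$ of finitely many independent processes $\Phi_i$ with correlation functions $\rho_i^{(n)}$ satisfies
\begin{equation}\label{eq:bcg}
\Phi^!_{\ux}\mid(\underline T=\ut)\ \deq\ \sum_i(\Phi_i)^!_{\ux_i},\qquad
\pr(\underline T=\ut)\propto\prod_i\rho_i^{(n_i)}(\ux_i).
\end{equation}
Here $T_j$ is the source of $x_j$, and $\ux_i=(x_j:t_j=i)$ has length $n_i$. The stationary one-point case is also found in Baccelli and Br\'emaud (2003).

If a positive fraction of a stationary pattern is recorded, there are infinitely many conditioning points. The weights in \eqref{eq:bcg} are then meaningless, and the allocation is an infinite spin system on a random set, which may a priori have several phases. Conditioning a single process on a thinning of itself has been studied by Nehring et al.\ (2016), Rafler (2017) and Claeys and Glesner (2023). Finite processes observed with clutter are treated by Caron et al.\ (2011), and Fan et al.\ (2026) construct an infinite-volume posterior for planted matchings on the line. We know of no previous determination of the allocation law for infinite superpositions of interacting or clustered processes.

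We first give a mixture representation that allows finitely or infinitely many conditioning points and contains \eqref{eq:bcg} (Theorem~\ref{thm:mix}). Its proof is elementary, and the difficulty lies in identifying the mixing law. Our main result, Theorem~\ref{thm:unique}, shows that the product weights still determine this law for stationary superpositions of Gibbs and cluster processes, with no assumption of low intensity or weak interaction.

We then turn to the two families of models considered by Beraha et al.\ (2026). For a determinantal process corrupted by Poisson noise, the signal given the infinite recorded pattern is again determinantal, and we compute its kernel (Theorem~\ref{thm:dpp}). For stationary shot noise Cox processes, we extend the Palm representation to infinitely many points and show that a Janossy formula without edge correction is asymptotically exact (Theorem~\ref{thm:sncp}).

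\section{Superposition of point processes}

\subsection{Background and notation}

A point process on a complete separable metric space $\X$ is a random counting measure that is finite on bounded sets. We identify simple counting measures with sets. We write $\Phi^{(k)}$ for the $k$-th factorial power of $\Phi$ and $M_\Phi^{(k)}$ for its mean. An integral over finite subsets of a measure space with measure $\mu$ is taken with respect to $\sum_n\mu^{\otimes n}/n!$.

Fix a measurable $p:\X\to[0,1]$. Each atom $x$ of $\Phi$ is independently \emph{observed} with probability $p(x)$ and is otherwise \emph{hidden}. Let $Y$ be the observed process and $H=\Phi-Y$. For $k\ge0$ put
\[
\cC^{(k)}(\dd\ux\,\dd y\,\dd\eta)=E\Big[H^{(k)}(\dd\ux)\,1\Big(Y\in\dd y,\ H-\sum_{j=1}^k\delta_{x_j}\in\dd\eta\Big)\Big],
\]
and let $\cM^{(k)}(\dd\ux\,\dd y)$ be its marginal. If $M_\Phi^{(k)}$ is $\sigma$-finite, then so is $\cM^{(k)}$. Disintegrating $\cC^{(k)}$ then gives the law of a point process $\Phi^!_{\ux,y}$, which we call the \emph{reduced Palm version of $\Phi$ at $(\ux,y)$}. For $p\equiv0$ it is the usual $\Phi^!_{\ux}$. For $k=0$ it is written $\Phi^!_{\emptyset,y}$, and it is the rest of $\Phi$ given the observed, possibly infinite, set $y$.

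\subsection{The mixture representation}

Let $\Phi=\sum_{i\in I}\Phi_i$ be a point process, where $I$ is countable and the $\Phi_i$ are independent. A subscript $i$ on any of the objects above refers to $\Phi_i$. Define a measure on triples $(\ut,\ux,(y_i)_{i\in I})$, with $\ut\in I^k$, by
\[
\sigma\big(\{\ut\},\dd\ux,(\dd y_i)_{i\in I}\big)=\bigotimes_{i\in I}\cM_i^{(n_i)}(\dd\ux_i\,\dd y_i).
\]
All but finitely many of the factors are probability measures.

\begin{theorem}\label{thm:mix}
Suppose that $M_\Phi^{(r)}$ is $\sigma$-finite for $r\le k$. The image of $\sigma$ under $(\ut,\ux,(y_i))\mapsto(\ux,\sum_iy_i)$ is $\cM^{(k)}$. Let $\alpha_{\ux,y}$ be the corresponding conditional law of the allocation $(\ut,(y_i))$. For $\cM^{(k)}$-almost all $(\ux,y)$,
\[
\Phi^!_{\ux,y}\mid(\ut,(y_i))\ \deq\ \sum_{i\in I}(\Phi_i)^!_{\ux_i,y_i},\qquad(\ut,(y_i))\sim\alpha_{\ux,y},
\]
with conditionally independent summands. Moreover:

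(a) If $p\equiv0$, the weight of $\ut$ is the density of $\bigotimes_iM_{\Phi_i}^{(n_i)}(\dd\ux_i)$ with respect to $M_\Phi^{(k)}(\dd\ux)$.

(b) Let $k=0$ and $I$ be finite. Suppose that the $\Phi_i$ have correlation functions of all orders with respect to a diffuse $\sigma$-finite measure. For almost every $y$, as $B$ runs through an increasing sequence of balls with radii tending to infinity, the finite-dimensional distributions of $\alpha_{\emptyset,y}$ are the limits of those of the allocation of $\underline z=y\cap B$ with weights proportional to
\begin{equation}\label{eq:window}
\prod_{i\in I}\Big[\rho_i^{(n_i)}(\underline z_i)\ E\prod_{x\in(\Phi_i)^!_{\underline z_i}\cap B}\{1-p(x)\}\Big].
\end{equation}
\end{theorem}

All proofs are in the Appendix. Part (a) recovers Theorems 1 and 2 of Beraha et al.\ (2026), and needs neither densities nor finiteness of $I$. Part (b) describes the infinite allocation only as a limit, and the expectations in \eqref{eq:window} are rarely computable. The rest of the paper identifies that limit.

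\subsection{The mixing law for Gibbs and cluster components}

Let $\X=\R^d$, let $p\in(0,1]$ be constant, and let $I$ be the disjoint union of finite sets $I_G$ and $I_C$. Each $\Phi_i$ is simple and stationary with positive intensity, and is of one of the following types.

\medskip\noindent\textbf{(G)} For $i\in I_G$, the process $\Phi_i$ has Papangelou intensity $\lambda_i$. That is,
\[
E\sum_{x\in\Phi_i}f(x,\Phi_i\setminus x)=E\int f(x,\Phi_i)\lambda_i(x,\Phi_i)\,\dd x\qquad(f\ge0).
\]
The function $\lambda_i$ is translation invariant, is bounded by a constant $c$, and satisfies the usual identity $\lambda_i(x,\varphi)\lambda_i(z,\varphi\cup x)=\lambda_i(z,\varphi)\lambda_i(x,\varphi\cup z)$. There are $R\ge0$ and a bounded, integrable, radially nonincreasing $\psi\ge0$ such that
\begin{equation}\label{eq:psi}
e^{-\sum_{z\in\chi}\psi(x-z)}\lambda_i(x,\varphi)\le\lambda_i(x,\varphi\cup\chi)\le e^{\sum_{z\in\chi}\psi(x-z)}\lambda_i(x,\varphi)
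\end{equation}
whenever the sum is finite and $\chi$ is at distance at least $R$ from $x$. If $I_C=\emptyset$, we require $R=0$.

\medskip\noindent\textbf{(C)} For $i\in I_C$, the process $\Phi_i$ is Cox with intensity $Z_i(x)=\beta_i+\sum_j\gamma_j\kappa_i(x-\theta_j)$, and $E[Z_i(0)^2]<\infty$. Here $\beta_i\ge0$, $\kappa_i$ is a probability density, and the parents $(\theta_j,\gamma_j)$ form a Poisson process with intensity $\dd\theta\,\varrho_i(\dd\gamma)$.

\medskip
Type (G) includes Strauss and area-interaction processes with $R=0$, and hard-core processes with $R>0$. Type (C) includes Poisson noise and the Mat\'ern and Thomas processes.

For $i\in I_C$, a \emph{block} is either a nonempty set consisting of all observed offspring of one parent, or a single observed point of the background $\beta_i$. By the marking and mapping theorems, the blocks form a Poisson process of finite sets with intensity $w_i(C)\,\dd C$, where
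\begin{equation}\label{eq:w}
w_i(C)=p\beta_i1(|C|=1)+\iint e^{-p\gamma}\prod_{x\in C}\{p\gamma\kappa_i(x-\theta)\}\,\dd\theta\,\varrho_i(\dd\gamma).
\end{equation}
We set $w_i=0$ on the null set where the integral diverges.

A \emph{particle} is either a nonempty finite block with a label in $I_C$, or a point with a label in $I_G$ and a mark, observed or hidden. The latter are called Gibbs particles. A \emph{labelled configuration} is a set of particles whose supports are disjoint and have a locally finite union. Write $Y(\xi)$ for the observed points of a labelled configuration $\xi$, and $\xi_i$ for its points with label $i$. The superposition defines a random labelled configuration $X$ with $Y(X)=Y$, and the mixing law $\alpha_{\emptyset,y}$ is a marginal of the law of $X$ given $Y=y$.

For a finite $\xi$ with $n_o$ observed and $n_h$ hidden Gibbs particles, define the product weight
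\[
W(\xi\mid\omega)=p^{n_o}(1-p)^{n_h}\prod_{i\in I_G}\lambda_i(\xi_i\mid\omega_i)\prod_{(i,C)\in\xi}w_i(C),
\]
where $\lambda_i(\{x_1,\dots,x_n\}\mid\varphi)=\prod_j\lambda_i(x_j,\varphi\cup\{x_1,\dots,x_{j-1}\})$. For a cube $B$, let $X_B$ consist of the particles contained in $B$, and let $X^B=X\setminus X_B$. For finite $y\subset B$, the measure $\nu_B(\dd\xi\mid y)$ sums over all ways of arranging $y$ into particles, and integrates over a finite set of hidden points in $B$ for each $i\in I_G$. Thus $\dd\xi=\nu_B(\dd\xi\mid y)\,\dd y$ on finite configurations in $B$.

A random labelled configuration $X'$ satisfies the \emph{allocation equation} if, for every cube $B$,
\begin{equation}\label{eq:alloc}
\pr\{X'_B\in\dd\xi\mid X'^B,\,Y(X')\}\ \propto\ W(\xi\mid X'^B)\,\nu_B\{\dd\xi\mid Y(X'_B)\}.
\end{equation}
This is the local counterpart of the weights in \eqref{eq:bcg}. For $p=1$ it is a law on finitely many allocations, with one factor for each component.

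\begin{theorem}\label{thm:unique}
Under (G) and (C), $X$ satisfies \eqref{eq:alloc}. Let $X'$ be any stationary labelled configuration with $Y(X')\deq Y$.

(a) $X'$ satisfies \eqref{eq:alloc} if and only if, for every cube $B$,
\begin{equation}\label{eq:dlr}
\pr(X'_B\in\dd\xi\mid X'^B)\ \propto\ W(\xi\mid X'^B)\,\dd\xi.
\end{equation}

(b) Suppose that, for all but at most one $i\in I_G$, only one point process law has Papangelou intensity $\lambda_i$. Then \eqref{eq:alloc} implies $X'\deq X$.
\end{theorem}

The hypothesis of (b) is automatic when $|I_G|\le1$. It therefore covers every signal of type (G), in any phase, corrupted by Poisson or clustered noise. Part (b) is also a converse to the mixture representation: a stationary splitting of $Y$ that follows the product weights must have independent components with the original laws.

The restriction in (b) cannot be removed. If $\Phi_1$ and $\Phi_2$ are different stationary phases of one area-interaction model (Ruelle, 1971), exchanging the two labels gives a second solution.

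The theorem also does not follow from uniqueness for every pattern $y$, because that is false. Take $p=1$ and two planar Strauss processes with $\lambda(x,\varphi)=\beta e^{-Jn(x,\varphi)}$, where $n$ counts the points within distance one. For small $\beta$ the hypothesis of (b) holds for all $J>0$. However, $\beta$ cancels from \eqref{eq:alloc}, which becomes an antiferromagnetic Ising model on $y$. Let $y$ be a uniformly translated honeycomb lattice with edge length $0.9$. Its two sublattices can be told apart by the directions of their edges, so for large $J$ the two ordered phases give two stationary solutions. The law of $Y$ thus plays an essential role.

For lattice systems, conditional Gibbs properties are linked to variational principles by Sepp\"al\"ainen (1995) and Barbieri et al.\ (2020), and our proof uses relative entropy in the same spirit. Here one must also handle blocks of unbounded size and diameter, with no bound on their weights under $X'$. We discard the blocks that cross the boundary of a cube, and show that an arbitrary sparse deletion from $Y$ costs little entropy (Lemma~\ref{lem:delete}). Transferring concentration estimates between laws with nearly the same conditional distributions is in the spirit of the planting argument of Achlioptas and Coja-Oghlan (2008).

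\section{Corrupted determinantal processes}

Let $\Phi=\Phi_1+\Phi_2$ on $\R^d$, where $\Phi_2$ is Poisson with intensity $\rho_2>0$ and $\Phi_1$ is an independent determinantal process. Its kernel $K$ is continuous and Hermitian, with $0\le K\le1$ as an operator. We assume that $K(x+z,x'+z)=a_z(x)K(x,x')\overline{a_z(x')}$ for continuous functions $a_z$ of modulus one, and we write $\rho_1=K(x,x)$. This covers the continuous translation invariant kernels and the Ginibre kernel.

Let $p\in(0,1]$ be constant, and define the random measure
\[
m(\dd x)=(1-p)\,\dd x+\rho_2^{-1}Y(\dd x).
\]
For rational $q\in(0,1)$, let $L_q$ be the continuous kernel of $qK(1-qK)^{-1}$ on $L^2(\R^d)$. Let $A_q$ be the integral operator on $L^2(m)$ with this same kernel, defined on the space $\cD$ of functions with bounded support. It need not be bounded.

\begin{theorem}\label{thm:dpp}
Almost surely each $A_q$ is essentially self-adjoint, and the operators $\cK_q=A_q(1+A_q)^{-1}$, formed from the closures, increase to a locally trace class operator $\cK$ as $q\uparrow1$. Given $Y$, the signal $\Phi_1$ is the determinantal process on $(\R^d,m)$ with operator $\cK$. Furthermore:

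(a) if $\|K\|<1$, one may set $q=1$, and $\cK=A_1(1+A_1)^{-1}$;

(b) if $K$ is a projection, $\cK$ is the orthogonal projection of $L^2(m)$ onto the closure of
\[
\Big\{\int K(\cdot,x)f(x)\,m(\dd x):f\in\cD\Big\}.
\]
\end{theorem}

The points of this determinantal process that lie in $y$ give the allocation. The other points, together with independent Poisson noise of intensity $(1-p)\rho_2$, give $\Phi^!_{\emptyset,y}$. When $p=1$ and $K$ is a projection, $\cK$ projects $\ell^2(Y)$ onto the closed span of the columns of $(K(x,x'))_{x,x'\in Y}$, so the noise intensity does not appear at all.

Finite-dimensional relatives of (b) appear in the theory of volume sampling (Derezi\'nski et al., 2019; Poinas and Bardenet, 2023). In the absence of noise, Claeys and Glesner (2023) compute the conditional kernel when finitely many points are observed, and Bufetov et al.\ (2021) condition on the configuration in a fixed set. Claeys and Glesner recall Dyson's question of how to detect missing and spurious levels in a random matrix spectrum. For the sine process, with independently missing levels and Poisson spurious levels, part (b) gives the exact conditional law of the true spectrum.

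\section{Shot noise Cox processes: Palm distributions of infinite order}

Let $\Phi$ be a single process of type (C) with $\beta=0$, and let $w$ be as in \eqref{eq:w}.

\begin{theorem}\label{thm:sncp}
There is exactly one law of a stationary random partition $\mathcal P$ of $Y$ into finite blocks with the following property. For every cube $B$, given $Y$ and the blocks not contained in $B$, the remaining points are partitioned with probability proportional to $\prod_Cw(C)$. If $\mathcal P$ is drawn from this law given $Y=y$, then
\[
\Phi^!_{\emptyset,y}\mid\mathcal P\ \deq\ \Phi_0+\sum_{C\in\mathcal P}\Phi_C,
\]
with independent summands. In each summand, a parent $(\theta,\gamma)$ has Poisson offspring with intensity $(1-p)\gamma\kappa(\cdot-\theta)$. The parents of $\Phi_0$ are Poisson with intensity $e^{-p\gamma}\dd\theta\,\varrho(\dd\gamma)$. The process $\Phi_C$ has one parent, with law proportional to $e^{-p\gamma}\gamma^{|C|}\prod_{x\in C}\kappa(x-\theta)\,\dd\theta\,\varrho(\dd\gamma)$.

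Moreover, as the cube $B$ grows, the Kullback--Leibler divergence of the law of $Y\cap B$ from the law with Janossy density
\begin{equation}\label{eq:jan}
\exp\Big\{-\int_{\emptyset\ne C\subset B}w(C)\,\dd C\Big\}\sum_{\text{partitions }\mathcal Q\text{ of }y}\ \prod_{C\in\mathcal Q}w(C)
\end{equation}
is $o(|B|)$.
\end{theorem}

The representation is the counterpart, at infinitely many points, of Theorem 3 of Beraha et al.\ (2026). The sum in \eqref{eq:jan} has the form of their Janossy density for a finite, fully observed process. The last assertion shows that applying this form to a window of a stationary pattern, ignoring the clusters cut by the boundary, loses no expected log-likelihood per unit volume.

\section{Discussion}

Theorem~\ref{thm:mix} holds for arbitrary independent components, whereas Theorems~\ref{thm:unique}--\ref{thm:sncp} use stationarity and the fact that the boundary of a large cube is negligible. We have not shown that \eqref{eq:alloc} has no non-stationary solutions for typical $Y$. Nor do we know whether Theorem~\ref{thm:dpp} holds without translation covariance.

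For Bayesian computation, Theorem~\ref{thm:unique} says that, under a correctly specified model, local updates with the product weights have no spurious reversible equilibrium that is stationary in space. It gives no bound on their mixing time.

\appendix
\section*{Appendix}

Unless stated otherwise, in the proofs of Theorems~\ref{thm:unique}--\ref{thm:sncp} $B$ is a cube of volume $v$, and $o(v)$ refers to $v\to\infty$. We use the Donsker--Varadhan formula
\[
\KL(P\,\|\,Q)=\sup\{E_PF:\ F\text{ bounded},\ E_Qe^F=1\},
\]
and the resulting entropy inequality $E_PF\le\KL(P\,\|\,Q)+\log E_Qe^F$ for $P$-integrable $F$. For the Mecke equation, its converse and the marking theorem, see Last and Penrose (2018, Chapters 4 and 5).

\section{Proof of Theorem \ref{thm:mix}}

Sorting $k$-tuples of atoms by source gives $H^{(k)}(\dd\ux)=\sum_{\ut}\prod_iH_i^{(n_i)}(\dd\ux_i)$. The pairs $(Y_i,H_i)$ are independent. Hence, for $F\ge0$,
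\begin{align*}
\int F\,\dd\cC^{(k)}&=\sum_{\ut}\int F\Big(\ux,\sum_iy_i,\sum_i\eta_i\Big)\bigotimes_i\cC_i^{(n_i)}(\dd\ux_i\,\dd y_i\,\dd\eta_i)\\
&=\int E\,F\Big(\ux,\sum_iy_i,\sum_i(\Phi_i)^!_{\ux_i,y_i}\Big)\,\dd\sigma,
\end{align*}
with independent summands. Taking $F$ free of its last argument identifies the image of $\sigma$. Disintegrating $\sigma$ over that image proves the representation. If $p\equiv0$, all $y_i$ vanish and (a) follows.

For (b), the Campbell formula shows that the Janossy density of $Y_i\cap B$ at $\underline z_i$ is the $i$-th factor of \eqref{eq:window} times $\prod_{z\in\underline z_i}p(z)$. The product of these last terms does not depend on the allocation. So \eqref{eq:window} is the conditional law of the labels in $B$ given $Y\cap B$. Now apply L\'evy's upward theorem to the labels in a fixed bounded set. \qed

\section{Proof of Theorem \ref{thm:unique}}

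\subsection{Preliminaries}

Write $\dd u$ for the reference measure on particles, and put $\Lambda(u,\xi)=W(\{u\}\mid\xi)$. Independence, (G) and the Mecke equation give
\begin{equation}\label{eq:gnz}
E\sum_{u\in X}f(u,X\setminus u)=E\int f(u,X)\Lambda(u,X)\,\dd u\qquad(f\ge0).
\end{equation}
Iterating this identity, as in Nguyen and Zessin (1979), gives
\[
EF(X_B,X^B)=E\Big[1(X_B=\emptyset)\int F(\xi,X)W(\xi\mid X)\,\dd\xi\Big].
\]
Thus, for any labelled configuration, \eqref{eq:gnz} implies \eqref{eq:dlr}. In turn \eqref{eq:dlr} implies \eqref{eq:alloc} by conditioning. For (a), it remains to prove \eqref{eq:gnz} for a stationary solution $X'$ of \eqref{eq:alloc} with $Y(X')\deq Y$.

Realize $X'$ so that $Y(X')=Y$ and so that, given $Y$, it is independent of $X$ and the parents. Let $\omega$ and $\omega'$ be the Gibbs particles of $X$ and $X'$ outside $B$. Let $P^\omega$ and $\pi^\omega_y$ be the probability measures on configurations in $B$ proportional to
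\[
W(\xi\mid\omega)\,\dd\xi\qquad\text{and}\qquad\mu^\omega_y(\dd\xi)=W(\xi\mid\omega)\,\nu_B(\dd\xi\mid y),
\]
respectively. Under $P^\omega$, let $Q^\omega$ be the law of $Y(\xi)$. Then $\pi^\omega_y$ is the conditional law given $Y(\xi)=y$. Given $\omega$, the law of $X_B$ is $P^\omega$.

The \emph{anchor} $o(u)$ of a particle is its lexicographically first point. We have $\Lambda(u,\cdot)\le\Lambda^*(u)$, where $\Lambda^*$ equals $pc$, $(1-p)c$ or $w_i(C)$ according to the type of $u$. There is $b<\infty$ with $\int_{o(u)\in A}\Lambda^*\dd u=b|A|$ for every Borel set $A$. The integral of $\Lambda^*$ over the set $\mathcal E_B$ of particles contained in $B$ is $bv-o(v)$.

Put $g=|I_G|$. If $I_C\ne\emptyset$, fix $i_0\in I_C$ and put $w_0=w_{i_0}(\{x\})>0$. A \emph{singleton} will mean a one-point block with label $i_0$. If $I_C=\emptyset$, read $1/w_0$ as $0$.

Let $U=Y(X'_B)$. A point of $(Y\cap B)\setminus U$ either lies within distance $r$ of $B^c$ or belongs to a block of $X'$ of diameter greater than $r$. Blocks are finite and $X'$ is stationary. Letting $v\to\infty$ and then $r\to\infty$ gives
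\begin{equation}\label{eq:sparse}
E|(Y\cap B)\setminus U|=o(v).
\end{equation}

Adding a hidden point multiplies $W$ by at most $c$. So, under any $\pi^\omega_y$, the $r$-th correlation function of the hidden points is at most $(gc)^r$. The counts of $Y$ are square integrable by (G) and (C). Hence the number of points of $X$ or $X'$ in a unit cube is square integrable. Let
\[
h(x)=\sum_{z\in\omega}\psi(x-z)+\sum_{z\in\omega'}\psi(x-z).
\]
The suprema of $\psi$ over the unit cubes of a lattice are summable. Applying the Cauchy--Schwarz inequality to each pair of unit cubes therefore gives
\begin{equation}\label{eq:h}
E\Big[\sum_{x\in Y\cap B}h(x)+\int_Bh(x)\,\dd x\Big]=o(v).
\end{equation}

\subsection{Two entropy bounds}

\begin{lemma}\label{lem:delete}
For any random subsets $U\subset Y\cap B$ satisfying \eqref{eq:sparse},
\[
\KL\{\law(\omega,U)\,\|\,\law(\omega)\otimes Q^\omega\}=o(v).
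\]
\end{lemma}

\begin{proof}
Let $D=(Y\cap B)\setminus U$. Let $\zeta_*$ consist of the particles of $X_B$ that avoid $D$, and let $V_*=U\setminus Y(\zeta_*)$. Each point of $V_*$ belongs to a block of $X$ that meets $D$ or is not contained in $B$. By the argument for \eqref{eq:sparse}, blocks of the second kind contribute $o(v)$ points on average. For any $n$, blocks of the first kind contribute at most $n|D|$ plus the number of points of $Y\cap B$ in blocks of size greater than $n$. Hence $E|V_*|=o(v)$.

Let $Y_C$ be the union of the blocks of $X$. For $V\subset Y_C$, let $X\ominus V$ be obtained by erasing the points of $V$ from their blocks and dropping empty blocks. Then $\zeta_*\subset(X\ominus V_*)_B$. Every other particle of $(X\ominus V_*)_B$ is supported in $D$, so there are at most $|D|$ of them.

Fix $s\in(0,1)$ and a bounded $F$ with $E\int e^{F(\omega,y)}Q^\omega(\dd y)=1$. Put $Z=1+\sum_{i\in I_C}Z_i$ and define
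\begin{gather*}
\phi(\omega,y)=e^{F(\omega,y)}(1+s/w_0)^{-|y|},\qquad
G(\omega,\xi,V)=\sum_{\zeta\subset\xi}s^{|\xi\setminus\zeta|}\phi(\omega,Y(\zeta)\cup V),\\
T=\sum_{V\subset Y_C\cap B}G(\omega,(X\ominus V)_B,V)\prod_{x\in V}\frac{s}{Z(x)}.
\end{gather*}
Given the parents and the Gibbs particles, the points of $Y_C$, marked by their origin, form a Poisson process with spatial intensity at most $Z$. We obtain
\begin{align*}
ET&\le E\iint s^{|V|}G(\omega,\xi,V)\,\dd V\,P^\omega(\dd\xi)\\
&\le e^{sbv}E\iint s^{|V|}\phi(\omega,Y(\zeta)\cup V)\,\dd V\,P^\omega(\dd\zeta)\\
&\le e^{sbv}E\int(1+s/w_0)^{|Y(\xi)|}\phi(\omega,Y(\xi))\,P^\omega(\dd\xi)=e^{sbv}.
\end{align*}
The first line is the multivariate Mecke equation. The second integrates out $\xi\setminus\zeta$, using $\Lambda\le\Lambda^*$. The third adjoins the points of $V$ to $\zeta$ as singletons, which multiplies $W$ by $w_0^{|V|}$. If $I_C=\emptyset$, only $V=\emptyset$ occurs throughout.

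Keeping only the term $(V_*,\zeta_*)$ of $T$ gives
\[
F(\omega,U)\le\log T+s|U|/w_0+|D|\log(1/s)+\sum_{x\in V_*}\log\{Z(x)/s\}.
\]
Now $\log(Z/s)\le2\log(1/s)+sZ$, and $E\sum_{x\in Y_C\cap B}Z(x)\le vE[Z(0)^2]$. By Jensen's inequality,
\[
EF(\omega,U)\le c_1sv+2\log(1/s)\,E(|D|+|V_*|),
\]
where $c_1$ does not depend on $F$, $s$ or $B$. Take the supremum over $F$ and divide by $v$. Let $v\to\infty$ and then $s\to0$.
\end{proof}

Let $S=\{x\in B:\operatorname{dist}(x,B^c)<R\}$, which is empty if $R=0$. Let $\tau$ be the map that deletes the hidden particles in $S$ and turns the observed Gibbs particles in $S$ into singletons. It preserves $Y(\xi)$.

\begin{lemma}\label{lem:boundary}
Almost surely, for all $y\subset Y\cap B$, we have $\KL(\tau_*\pi^{\omega'}_y\,\|\,\pi^\omega_y)\le2a_1+2a_2$, where
\[
a_1=|y\cap S|\log(1+gc/w_0)+gc|S|,\qquad a_2=\sum_{x\in y}h(x)+gc\int_Bh(x)\,\dd x.
\]
\end{lemma}

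\begin{proof}
Write $\mu,\mu'$ for $\mu^\omega_y,\mu^{\omega'}_y$, and $|\mu|,|\mu'|$ for their finite total masses. These masses are positive: use the allocation into singletons, or \eqref{eq:psi} if $I_C=\emptyset$.

Let $N$ be the set of configurations with no Gibbs particle in $S$. A preimage of $\zeta\in N$ under $\tau$ is obtained by turning some singletons in $S$ into Gibbs particles and adding hidden particles in $S$. Each such step has $g$ choices of label, and multiplies $W$ by at most $c/w_0$ or $c$, respectively. Hence
\[
\tau_*\mu\le e^{a_1}1_N\mu,\qquad\tau_*\mu'\le e^{a_1}1_N\mu'.
\]
Let $h(\xi)$ be the sum of $h$ over the Gibbs particles of $\xi$. Then $h(\tau\xi)\le h(\xi)$, and $h(\xi)$ has mean at most $a_2$ under both $\pi_y^\omega$ and $\pi_y^{\omega'}$. Comparing each boundary condition with the empty one by \eqref{eq:psi}, we get $e^{-h}\mu\le\mu'\le e^h\mu$ on $N$. By Jensen's inequality,
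\[
|\mu'|\ge\int_Ne^{-h}\,\dd\mu\ge e^{-a_1}\int e^{-h\circ\tau}\,\dd\mu\ge e^{-a_1-a_2}|\mu|.
\]
So the density of $\tau_*\pi_y^{\omega'}$ with respect to $\pi_y^\omega$ is at most $e^{2a_1+a_2+h}$. Integrating its logarithm proves the lemma.
\end{proof}

Put $\xi'=\tau X'_B$, so that $Y(\xi')=U$. Given $X$ and $X'^B$, the law of $\xi'$ is $\tau_*\pi_U^{\omega'}$, by \eqref{eq:alloc} and conditional independence. The chain rule and convexity of relative entropy give
\begin{equation}\label{eq:entropy}
\begin{split}
&\KL\{\law(\omega,\xi')\,\|\,\law(\omega)\otimes P^\omega\}\\
&\qquad\le\KL\{\law(\omega,U)\,\|\,\law(\omega)\otimes Q^\omega\}+E\,\KL(\tau_*\pi^{\omega'}_U\,\|\,\pi^\omega_U)=o(v).
\end{split}
\end{equation}
The last step uses the two lemmas, \eqref{eq:h} and $|S|=o(v)$.

\subsection{Proof of part (a)}

Fix $r\ge\max(R,1)$ and an integer $n$. Let $f(u,\xi)$ be translation invariant with $|f|\le1$. Suppose that it depends only on $u$ and the particles of $\xi$ anchored within distance $r$ of $o(u)$, and that it vanishes if there are more than $n$ of these. For finite $\xi$ anchored in $B$, define the residual
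\[
\Gamma(\xi)=\sum_{u\in\xi}f(u,\xi\setminus u)-\int_{\mathcal E_B}f(u,\xi)\Lambda(u,\xi\cup\omega)\,\dd u.
\]

Adding a particle $u'$ changes $\Gamma$ by at most a constant $c_2$ that does not depend on $B$, $\xi$ or $\omega$. To see this, cover the ball of radius $r$ around $o(u')$ by a fixed number of sets of diameter $r$. Each of them contains the anchors of at most $n+1$ existing particles whose summand can change. In the integral, anchors in that ball contribute at most $2b$ times its volume. The remaining anchors contribute at most $c\int\psi$, by \eqref{eq:psi}.

We now use the moment generating function argument of Chatterjee (2007). Let $J(t)=\int e^{t\Gamma}\dd P^\omega$, which is finite because $|\Gamma|\le|\xi|+bv$ and $\Lambda\le\Lambda^*$. The law $P^\omega$ satisfies \eqref{eq:gnz} on $\mathcal E_B$ with intensity $\Lambda(u,\xi\cup\omega)$. So, for $t\ge0$,
\[
J'(t)=\int\!\!\int_{\mathcal E_B}f(u,\xi)\Lambda(u,\xi\cup\omega)\{e^{t\Gamma(\xi\cup u)}-e^{t\Gamma(\xi)}\}\,\dd u\,P^\omega(\dd\xi)\le bv(e^{c_2t}-1)J(t).
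\]
Thus $\log J(t)\le bc_2t^2v$ for $0<t\le1/c_2$. By \eqref{eq:entropy} and the entropy inequality, $tE\Gamma(\xi')\le o(v)+bc_2t^2v$. The same holds for $-f$, and $t$ is arbitrarily small. Hence $E\Gamma(\xi')=o(v)$.

We compare this with the stationary residual
\[
\bar\Gamma=\sum_{u\in X':\,o(u)\in B}f(u,X'\setminus u)-\int_{o(u)\in B}f(u,X')\Lambda(u,X')\,\dd u.
\]
Let $\xi''$ consist of the particles of $X'$ anchored in $B$. By \eqref{eq:sparse} and $|S|=o(v)$, it is obtained from $\xi'$ by $o(v)$ insertions and deletions on average. So $E|\Gamma(\xi'')-\Gamma(\xi')|=o(v)$.

There are three differences between $\bar\Gamma$ and $\Gamma(\xi'')$. Terms anchored within distance $r$ of $B^c$ contribute $o(v)$ on average. The part of the integral outside $\mathcal E_B$ is $o(v)$. In the rest of the integral, replacing $\omega$ by $\omega'$ costs at most $gc\int_Bh$, whose mean is $o(v)$ by \eqref{eq:h}. Therefore $E\bar\Gamma=o(v)$. By stationarity $E\bar\Gamma$ is proportional to $v$, so it is zero.

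For $X'$, the two sides of \eqref{eq:gnz} define translation invariant measures on pairs $(u,\xi)$. Each is determined by a finite measure on the pairs with $o(u)=0$. We have shown that these two finite measures agree on every $f$ as above. Letting $n\to\infty$, they agree on all bounded functions of finite range, and hence they are equal. So $X'$ satisfies \eqref{eq:gnz}. \qed

\subsection{Proof of part (b)}

Restrict \eqref{eq:gnz} for $X'$ to particles with label $i$, and condition on all particles with other labels. If $i\in I_C$, Mecke's characterization shows that the blocks with label $i$ are conditionally Poisson with intensity $w_i$. If $i\in I_G$, summing over the two marks shows that the points with label $i$ conditionally have Papangelou intensity $\lambda_i$. By \eqref{eq:dlr}, given everything else, their marks are independent and each is `observed' with probability $p$.

Thus every component of $X'$, except possibly one, has the correct law and is independent of all the others jointly. So all components are independent. Let $j$ be the exceptional label. Dividing the Laplace functional of $Y$ by those of the other observed components shows that the observed points with label $j$ have the law of $Y_j$.

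Finally, the law of a $p$-thinning determines the original law. Indeed, for $0\le f\le1$ with bounded support, it determines $E\prod_x\{1-sf(x)\}$ for $s\le p$, and this function is analytic on $(0,1)$ and continuous on $[0,1]$. Hence $X'\deq X$. \qed

\section{Proof of Theorem \ref{thm:dpp}}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms on $L^2(m)$, and $\Delta$ for a fixed cube. The standard facts on determinantal processes used below can be found in Soshnikov (2000).

\medskip\noindent\emph{Step 1: kernels.}
Since $K^2\le K$, the functions $k_x=K(\cdot,x)$ belong to $L^2(\R^d)$, depend continuously on $x$, and satisfy $\|k_x\|^2\le\rho_1$. Put $K_B=1_BK1_B$. On $B\times B$, the operator $qK_B(1-qK_B)^{-1}$ has the continuous kernel
\[
L_{q,B}(x,x')=qK(x,x')+q^2\langle k_x,(1-qK_B)^{-1}1_Bk_{x'}\rangle,
\]
which we extend by zero. For $x'\in B$, its column is $q(1-qK_B)^{-1}1_Bk_{x'}$. The diagonal is at most $\rho_1/(1-q)$, and the squared norm of each column is at most $\rho_1/(1-q)^2$. As $B$ exhausts $\R^d$, $K_B\to K$ strongly. So the diagonal converges pointwise, and the columns converge in $L^2$, to those of $L_q$.

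Let $A_{q,B}$ be the operator on $L^2(m)$ with kernel $L_{q,B}$, and put $\cK_{q,B}=A_{q,B}(1+A_{q,B})^{-1}$. A positive operator on $L^2(B)$ with a continuous kernel has a positive semidefinite kernel. Hence $A_q\ge0$ on $\cD$, while $A_{q,B}$ and $\cK_{q,B}$ are positive and increase with $q$.

The first two correlation functions of $Y$ are bounded, so $E[m(\dd x)m(\dd x')]$ is at most a constant times $\dd x\,\dd x'+\dd x\,\delta_x(\dd x')$. Also, $|L_q(x,x')|$ is a square integrable function of $x-x'$. It follows that
\begin{equation}\label{eq:hs}
E\|A_q1_\Delta\|_2^2<\infty,\qquad E\|1_{B^c}A_q1_B\|_2^2=o(v),\qquad E\|(A_{q,B}-A_q)1_\Delta\|_2^2\to0.
\end{equation}
The last limit is taken as $\operatorname{dist}(\Delta,B^c)\to\infty$.

\medskip\noindent\emph{Step 2: the limit for fixed $q$.}
We use a trace per unit volume argument of a kind familiar for ergodic random operators. Let $Q$ be the projection onto the orthogonal complement of $(1+A_q)\cD$. The identity $Q(1+A_q)1_B=0$ reads
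\[
Q1_B(1+1_BA_q1_B)=-Q1_{B^c}A_q1_B.
\]
So $\|Q1_B\|_2\le\|1_{B^c}A_q1_B\|_2$. By stationarity, $E\|Q1_B\|_2^2$ is proportional to $v$, and \eqref{eq:hs} forces $Q=0$. Thus $A_q$ is nonnegative and symmetric, and $1+A_q$ has dense range. Hence $A_q$ is essentially self-adjoint.

Every sequence of cubes exhausting $\R^d$ has a subsequence along which, almost surely, $\|(A_{q,B}-A_q)1_\Delta\|_2\to0$ for all $\Delta$. Along it, for $f\in\cD$,
\[
(1+A_{q,B})^{-1}(1+A_q)f-f=(1+A_{q,B})^{-1}(A_q-A_{q,B})f\to0.
\]
Hence $\cK_{q,B}\to\cK_q$ strongly. In particular $\cK_q$ increases with $q$, and has a strong limit $0\le\cK\le1$. We also have
\[
\tr(1_\Delta\cK_{q,B}1_\Delta)=\int_\Delta L_{q,B}(x,x)\,m(\dd x)-\tr\{(A_{q,B}1_\Delta)^*(1+A_{q,B})^{-1}A_{q,B}1_\Delta\},
\]
and the same identity without $B$. So these traces converge. For positive operators, strong convergence together with convergence of the traces implies convergence in trace norm (Simon, 2005, Theorem 2.19). The traces are bounded by $\rho_1m(\Delta)/(1-q)$, so dominated convergence gives
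\begin{equation}\label{eq:trace}
E\|1_\Delta(\cK_{q,B}-\cK_q)1_\Delta\|_1\to0\qquad\text{as }\operatorname{dist}(\Delta,B^c)\to\infty.
\end{equation}
By stationarity, $E\tr(1_\Delta\cK_q1_\Delta)=t_q|\Delta|$ for a constant $t_q$. Summing \eqref{eq:trace} over unit cubes gives $E\tr\cK_{q,B}=t_qv+o(v)$.

\medskip\noindent\emph{Step 3: finite windows.}
For $q\le1$, let $P_q$ be the joint law in $B$ of the signal, the noise and the observation marks when $K$ is replaced by $qK$. The signal then has Janossy density
\[
j_q(\varphi)=\int_{\chi\subset B}(-1)^{|\chi|}\det\{qK(x,x')\}_{x,x'\in\varphi\cup\chi}\,\dd\chi.
\]
By Hadamard's inequality, this is continuous in $q$ and $\varphi$. It lies in $[0,\rho_1^{|\varphi|}]$, because a Janossy density is at most the correlation function. For $q<1$ it equals $\det(1-qK_B)\det\{L_{q,B}(x,x')\}_{x,x'\in\varphi}$.

Given the observed pattern $y$, a signal $\varphi$ has weight
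\[
j_q(\varphi)\,p^{|\varphi\cap y|}(1-p)^{|\varphi\setminus y|}(p\rho_2)^{|y\setminus\varphi|}.
\]
So its conditional density with respect to $\sum_n(m|_B)^{\otimes n}/n!$ is proportional to $j_q$. For $q<1$, this is the determinantal law with operator $\cK_{q,B}$.

At $y=Y\cap B$, the normalizing constant for $q=1$ is almost surely positive. By dominated convergence, these conditional laws and their mean numbers of points converge as $q\uparrow1$. Thus $\cK_{q,B}$ increases, in trace norm, to an operator $\cK_B$. Given $Y\cap B$, the process $\Phi_1\cap B$ is determinantal with operator $\cK_B$. In particular $E\tr(1_\Delta\cK_B1_\Delta)=\rho_1|\Delta|$ for $\Delta\subset B$, and so $t_q\le\rho_1$.

\medskip\noindent\emph{Step 4: no trace is lost as $q\uparrow1$.}
The process with kernel $qK$ is a $q$-thinning of $\Phi_1$, so $j_q(\varphi)\ge q^{|\varphi|}j_1(\varphi)$. Hence $\KL(P_1\,\|\,P_q)\le\rho_1v\log(1/q)$.

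Let $P'$ be the law obtained by drawing the observed pattern from $P_1$, and everything else from the conditional law under $P_q$. By the chain rule, $\KL(P'\,\|\,P_q)\le\rho_1v\log(1/q)$. The number $N$ of signal points has mean $E\tr\cK_{q,B}$ under $P'$. For $s>0$,
\[
E_{P_q}e^{-sN}=\det\{1-(1-e^{-s})qK_B\}\le\exp\{-(1-e^{-s})q\rho_1v\}.
\]
Apply the entropy inequality to $-sN$ and let $v\to\infty$. This gives
\[
st_q\ge\rho_1\{q(1-e^{-s})-\log(1/q)\}.
\]
Letting $q\uparrow1$ and then $s\downarrow0$ shows that $t_q\uparrow\rho_1$. In particular $\cK$ is locally trace class, with $E\tr(1_\Delta\cK1_\Delta)=\rho_1|\Delta|$.

\medskip\noindent\emph{Step 5: conclusion.}
Both $\cK_B-\cK_{q,B}$ and $\cK-\cK_q$ are positive, so their local trace norms equal their local traces. With \eqref{eq:trace}, this gives
\[
\limsup_{B\uparrow\R^d}E\|1_\Delta(\cK_B-\cK)1_\Delta\|_1\le2(\rho_1-t_q)|\Delta|,
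\]
and the right side tends to zero as $q\uparrow1$. Let $0\le f\le1$ be supported in $\Delta$. L\'evy's upward theorem and the continuity of Fredholm determinants in trace norm give
\[
E\Big[\prod_{x\in\Phi_1}\{1-f(x)\}\,\Big|\,Y\Big]=\lim_B\det(1-\sqrt f\,\cK_B\sqrt f)=\det(1-\sqrt f\,\cK\sqrt f).
\]
A countable determining family of such $f$ identifies the conditional law.

If $\|K\|<1$, Steps 1 and 2 apply at $q=1$ with $1-\|K\|$ in place of $1-q$, and $\cK_B=\cK_{1,B}$. This proves (a). If $K$ is a projection, then $A_q=q(1-q)^{-1}A$, where $A$ has kernel $K$. By the spectral theorem, $\cK$ is the projection onto the closure of the range of $A$. This proves (b). \qed

\section{Proof of Theorem \ref{thm:sncp}}

Existence and uniqueness of the partition are Theorem~\ref{thm:unique} with $I_G=\emptyset$.

Mark each parent by its set $C$ of observed offspring. The triples $(\theta,\gamma,C)$ form a Poisson process with intensity
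\[
e^{-p\gamma}\prod_{x\in C}\{p\gamma\kappa(x-\theta)\}\,\dd\theta\,\varrho(\dd\gamma)\,\dd C.
\]
The part with $C=\emptyset$ is independent of the rest and supplies the parents of $\Phi_0$. The rest is an independent marking of the block process, with the stated parent law as the marking kernel. Given the parents, the hidden offspring are Poisson and independent of the observed ones. This proves the representation.

Finally, \eqref{eq:jan} is the density of $Q^\omega$ when $I_G=\emptyset$. So the last assertion is Lemma~\ref{lem:delete} with $U=Y\cap B$. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{Proc. 49th IEEE FOCS}, 793--802.

Baccelli, F. and Br\'emaud, P. (2003). \emph{Elements of Queueing Theory}, 2nd ed. Springer.

Barbieri, S., G\'omez, R., Marcus, B. and Taati, S. (2020). Equivalence of relative Gibbs and relative equilibrium measures for actions of countable amenable groups. \emph{Nonlinearity} 33. arXiv:1809.00078.

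Beraha, M. and Camerlenghi, F. (2024). On the Palm distribution of superposition of point processes. arXiv:2409.14753.

Beraha, M., Camerlenghi, F. and Ghilotti, L. (2026). Palm distributions of superposed point processes for statistical inference. \emph{Biometrika} 113, asag021. arXiv:2508.20924.

Bufetov, A. I., Qiu, Y. and Shamov, A. (2021). Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture. \emph{J. Eur. Math. Soc.} 23, 1477--1519.

Caron, F., Del Moral, P., Doucet, A. and Pace, M. (2011). On the conditional distributions of spatial point processes. \emph{Adv. Appl. Probab.} 43, 301--307.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.

Claeys, T. and Glesner, G. (2023). Determinantal point processes conditioned on randomly incomplete configurations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59. arXiv:2112.10642.

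Derezi\'nski, M., Warmuth, M. K. and Hsu, D. (2019). Correcting the bias in least squares regression with volume-rescaled sampling. \emph{Proc. 22nd AISTATS}.

Fan, Z., Wee, T. L. H. and Yang, K. Y. (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Nehring, B., Rafler, M. and Zessin, H. (2016). Splitting-characterizations of the Papangelou process. \emph{Math. Nachr.} 289, 85--96.

Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. \emph{Math. Nachr.} 88, 105--115.

Poinas, A. and Bardenet, R. (2023). On proportional volume sampling for experimental design in general spaces. \emph{Stat. Comput.} 33. arXiv:2011.04562.

Rafler, M. (2017). General thinning characterizations of distributions and point processes. arXiv:1704.07573.

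Ruelle, D. (1971). Existence of a phase transition in a continuous classical system. \emph{Phys. Rev. Lett.} 27, 1040--1041.

Sepp\"al\"ainen, T. (1995). Entropy, limit theorems, and variational principles for disordered lattice systems. \emph{Comm. Math. Phys.} 171, 233--277.

Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.

Soshnikov, A. (2000). Determinantal random point fields. \emph{Russian Math. Surveys} 55, 923--975.
\par}

\end{document}
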